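# Sharp Mixing Times of the Metropolized Algorithm with Optimization Step (MAO)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAO algorithm of Khribch, Deligiannidis and Paulin samples from strongly log-concave distributions on $\mathbb R^d$ whose Hessian may grow like $\|x\|^{\alpha-2}$. They bound its mixing time by $\tilde O(d^{\alpha-1})$. We improve this to $\tilde O(d^{2-2/\alpha}+d^{\alpha/2-1}\log\beta)$ from any $\beta$-warm start with $\log\beta\le d\log d$, and prove that both terms are necessary. We also obtain the sharp rate under their additional concentration assumption. Finally, we show that drawing the step size at random from $O(\log d)$ values removes the second term. The resulting chain mixes from a feasible start in $\tilde O(d^{2-2/\alpha})$ steps, without annealing and without any smoothness assumption.

## 1 Introduction

Distributions with tails thinner than Gaussian are well concentrated, but their potentials are steep, and Langevin proposals can fail on them [20]. Khribch, Deligiannidis and Paulin [1] introduced MAO for such targets. It replaces the gradient in the Langevin proposal by a linear drift towards an estimate of the mode. This paper determines how its mixing time depends on the dimension and on the initial distribution.

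### 1.1 Problem set up and related work

The target $\Pi$ has density $\pi=e^{-f}/Z$, where $f$ is strongly convex and $\|\nabla^2f(x)\|\le K(1+\|x\|^{\alpha-2})$. The main theorem of [1] gives the mixing time $\tilde O(d^{\alpha-1})$. If $\Pi$ concentrates at radius $d^{1/\gamma}$, with $2\le\gamma\le\alpha$, the bound there becomes $\tilde O(d^{2(\alpha-1)/\gamma})$.

Three later results are closest to ours.

- Andrieu, Lee, Power and Wang [4] prove a spectral gap of order $m/(Ld)$ for random walk Metropolis (RWM) on $m$-strongly convex, $L$-smooth potentials. They also treat autoregressive proposals. Inserting the local smoothness $L\asymp d^{\alpha/2-1}$ suggests the rate $d^{\alpha/2}$ here.
- Power [5] bounds the acceptance rate of RWM uniformly when the Hessian is controlled by the gradient. Under $\|\nabla^2f\|\lesssim1+\|\nabla f\|^{(\alpha-2)/(\alpha-1)}$ he obtains the proposal variance $d^{-2+2/\alpha}$, and he shows that this scale is sharp for $\|x\|^\alpha$. The class of [1] is larger, since it allows high curvature where the gradient is small.
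- Kook and Vempala [6] analyse a different algorithm, In-and-Out, for general log-concave targets. After rescaling, their theorem gives $\tilde O(d^{2-2/\alpha})$ function evaluations here, from a start of bounded warmness.

Thus the exponent $2-2/\alpha$ has appeared for a smaller class and for bounded warmness. Our subject is the whole class of [1], with warmness up to $e^{d\log d}$.

### 1.2 On mixing times and initialization

Feasible starts have $\log\beta$ of order $d\log d$, so a factor $\log\beta$ costs a full power of the dimension. Such a factor appears in the bounds for hit-and-run [8, 9]. Annealing also has a polynomial overhead in [7], where near-isotropic targets cost $\tilde O(d^{5/2})$ evaluations, against $\tilde O(d^2)$ from a warm start.

Conductance profiles reduce $\log\beta$ to $\log\log\beta$ [3, 4], but they need good acceptance outside a set of mass about $\beta^{-2}$. For thin-tailed targets we show that this requirement forces a smaller step, and we find its cost.

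### 1.3 Contributions

We prove an upper bound for the unmodified MAO chain (Theorem 1), a stronger bound for a random step size (Theorem 2), and matching lower bounds (Theorem 3). The table lists the exponent of $d$ for $\alpha>2$, without the additional concentration assumption.

| Warmness | Bound of [1] | Fixed step (sharp) | Random step (sharp) |
|---|---|---|---|
| $\beta=O(1)$ | $\alpha-1$ | $2-2/\alpha$ | $2-2/\alpha$ |
| $\log\beta=d^b$, $0<b<1$ | $\alpha-1$ | $\max\{2-2/\alpha,\ \alpha/2-1+b\}$ | $2-2/\alpha$ |
| $\log\beta=d\log d$ | $\alpha-1$ | $\alpha/2$ | $2-2/\alpha$ |

For quartic growth, the bound $d^3$ becomes $d^{3/2}$. A fixed step achieves this up to $\beta=e^{\sqrt d}$, and a random step achieves it from a feasible start.

## 2 Background

### 2.1 Markov chains and mixing times

For a $\Pi$-reversible kernel $P$, the flow out of a set and the Dirichlet form are
$$\Phi(S)=\int_SP(x,S^c)\,\Pi(dx),\qquad \mathcal D(g)=\frac12\iint(g(x)-g(y))^2\,\Pi(dx)P(x,dy).$$
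A distribution $\mu_0$ is *$\beta$-warm* if $d\mu_0/d\Pi\le\beta$. Write $\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$. As in [1], we use the mixing time of the lazy chain,
$$\tau_2(\epsilon;\mu_0,P)=\min\Big\{n:\Big\|\frac{d\mu_n}{d\Pi}-1\Big\|_\Pi\le\epsilon\Big\},\qquad \mu_n=\mu_0\Big(\frac{I+P}2\Big)^n.$$

### 2.2 Terminology and assumptions

We normalize $f(0)=\min f=0$. We write $B_R$ for the closed ball of radius $R$ about $0$, and $\xi$ for a standard Gaussian vector. Fix $m,K,\theta>0$ and $2\le\gamma\le\alpha$.

**(A)** $f$ is $C^2$ and $m$-strongly convex, and $\|\nabla^2f(x)\|\le K(1+\|x\|^{\alpha-2})$.

**(A₀)** $f$ is $m$-strongly convex and $f(x)\le K(1+\|x\|^\alpha)$.

**(B)** $\Pi(\|x\|\le\theta d^{1/\gamma})\ge1/2$.

Assumption (A) describes the class $\mathcal E(\alpha,m)$ of [1], and it implies (A₀) by integration. Assumption (B) follows from the concentration assumption used in [1].

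Strong convexity gives $m\mathbb E_\Pi\|x\|^2\le\mathbb E_\Pi\langle x,\nabla f\rangle=d$. Hence (B) always holds with $\gamma=2$ and $\theta=\sqrt{2/m}$. Values $\gamma>\alpha$ are impossible for large $d$, by comparing volumes with the ball of radius $d^{1/\alpha}$, on which $f\le2Kd$.

The letters $c,C$ denote positive constants that depend only on $\alpha,m,K,\theta$ and may change from line to line.

## 3 MAO algorithm

Let $\tilde x$ be an estimate of the mode and $h>0$ a step size. From $x$, MAO proposes
$$y=x-h(x-\tilde x)+\sqrt{2h}\,\xi .$$
With $q_h$ the proposal density, it accepts with probability $\min\{1,a(x,y)\}$, where
$$\log a(x,y)=\log\frac{\pi(y)q_h(y,x)}{\pi(x)q_h(x,y)}=f(x)-f(y)+\frac{2-h}4\big(\|y-\tilde x\|^2-\|x-\tilde x\|^2\big).\tag{1}$$
We call this kernel $P_h$, its flow $\Phi_h$ and its Dirichlet form $\mathcal D_h$.

*Random-step MAO* draws a new step size at each iteration, independently of the state:
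$$\bar P_{h,J}=\frac12P_h+\frac1{2J}\sum_{j=1}^JP_{4^{-j}h}.$$
This kernel is also reversible and uses one evaluation of $f$ per iteration. Qin [12] uses a randomized step to obtain a spectral gap for the Metropolis-adjusted Langevin algorithm (MALA).

## 4 Main results

For $\beta\ge1$ and $\epsilon\in(0,1)$, put
$$G=d^{1-1/\alpha},\qquad \ell=\log\frac{2\beta}\epsilon,\qquad \Lambda=\log\frac{2\log(e\beta)}\epsilon,\qquad J=\lceil\alpha\log_2(d+\ell)\rceil,$$
$$H=d^{2-2/\alpha}+\ell\,(d^{2/\gamma}+\ell)^{\alpha/2-1}.$$

### 4.1 Mixing time bounds for MAO

**Theorem 1.** *Let $\|\tilde x\|\le\sqrt d$ and let $\mu_0$ be $\beta$-warm. Then*
$$\tau_2(\epsilon;\mu_0,P_h)\le C\Lambda/h$$
*in each of the following cases:*

*(a) (A) and (B) hold, and $h\le c/H$;*

*(b) (A₀) holds, and $h\le c\,(\epsilon/\beta)^4d^{-2+2/\alpha}$.*

**Theorem 2.** *Assume (A₀) and (B). Let $\|\tilde x\|\le\sqrt d$, let $\mu_0$ be $\beta$-warm, and let $h\le c/(d^{2-2/\alpha}+\ell)$. Then*
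$$\tau_2(\epsilon;\mu_0,\bar P_{h,J})\le C\Lambda/h+CJ^2\,d^{-2/\alpha}(d^{2/\gamma}+\ell)\,\ell .$$

In the lower bound the target does not depend on the step size, so tuning the step to the target does not help.

**Theorem 3.** *Let $\alpha>2$, $2\le\gamma\le\alpha$, $\tilde x=0$, $d\ge d_0(\alpha)$ and $2\le\beta\le e^{d\log d}$. There is a target satisfying (A) and (B), with $m=1$, $K=\alpha^2$ and $\theta=8$, that has the following properties.*

*(a) There is a $2$-warm $\mu_0$ such that, for every mixture $P$ of the kernels $(P_h)_{h>0}$ with state-independent weights and every $\epsilon\le1/2$,*
$$\tau_2(\epsilon;\mu_0,P)\ge c\,d^{2-2/\alpha}\log(1/\epsilon).$$

*(b) Let $\epsilon=1/2$ and $\log\beta\ge C\log^2d$. For every $h>0$ there is a $\beta$-warm $\mu_0$ with*
$$\tau_2(\epsilon;\mu_0,P_h)\ge c\,H/(\log d)^{1+\alpha/2}.$$

**Discussion of the bounds.** For $C\log^2d\le\log\beta\le d\log d$, the best worst-case mixing time of fixed-step MAO is therefore $\tilde\Theta(H)$.

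When $\ell=\tilde O(d^{2/\gamma})$ we have $H=\tilde O(d^{2-2/\alpha}+d^{\alpha/\gamma})$. This is polynomially smaller than the rate $d^{2(\alpha-1)/\gamma}$ of [1] whenever $\gamma<\alpha$. For $\gamma=\alpha$ the two rates agree, and Theorem 3 shows that they are optimal.

For larger $\ell$, the polylogarithmic radius factor in Theorem 2 of [1] matters. It is stated there to the first power, while the proof treats it as a constant. A higher power is needed in general. For $\gamma=\alpha>4$ and $\log\beta=d$, the first power would give $\tilde O(d^{5/2-2/\alpha})$, which is below our lower bound $\tilde\Omega(d^{\alpha/2})$.

**Gaussian case.** For $\alpha=2$ we have $H=d+\ell$, in agreement with the linear rates of [2, 3, 4]. Theorem 2 attains this rate, up to logarithms, under quadratic growth alone.

### 4.2 Controlling the optimization error

By strong convexity, the condition $\|\tilde x\|\le\sqrt d$ holds once $f(\tilde x)\le md/2$. A coarse optimization step is therefore enough. The proposal enters the upper bounds only through Lemma 6, whose proof also applies with no drift. Hence Theorems 1 and 2 hold for RWM as well.

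### 4.3 Feasible starts

**Corollary 4.** *Assume (A₀), $\|\tilde x\|\le d^{1/\alpha}$ and $e^{-d}\le\epsilon<1$. Let $\mu_0$ be uniform on the unit ball about $\tilde x$. With suitable $h$ and $J=O(\log 2d)$,*
$$\tau_2(\epsilon;\mu_0,\bar P_{h,J})\le C\,d^{2-2/\alpha}\log^4(2d)\log(2/\epsilon).$$

*Proof.* On this ball $f\le Cd$, and its volume is at least $(2/\sqrt d)^d$. Also $Z\le(2\pi/m)^{d/2}$. So we may take $\log\beta=Cd\log(2d)$. Apply Theorem 2 with $\gamma=2$ and the largest allowed $h$. ∎

## 5 Proofs

We compare the chain with a strongly log-concave minorant $\nu_s$ of $\Pi$, which discounts points where steps of size $s$ are often rejected. Theorem 1 follows by showing that $\nu_s$ is close to $\Pi$ outside a very small set. Theorem 2 follows by showing that a set which loses much of its mass under $\nu_s$ has a large flow at some smaller step size. We state the lemmas, deduce the two theorems, and then prove the lemmas and the lower bound.

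**Isoperimetric inequalities.** We use the Prékopa–Leindler inequality and two standard facts. Let $\nu$ be a probability measure with density $q(x)e^{-m\|x\|^2/2}$, where $q$ is log-concave. For any measurable partition $S_1,S_2,S_3$, with $t=\min\{\nu(S_1),\nu(S_2)\}$,
$$\nu(S_3)\ge c_*\sqrt m\,\operatorname{dist}(S_1,S_2)\,t\sqrt{\log(1+1/t)},\tag{2}$$
where $c_*>0$ is universal [3, Lemma 16]. If $\psi$ is 1-Lipschitz and $\bar\psi$ is its mean or a median, then [19]
$$\operatorname{Var}_\nu\psi\le1/m,\qquad \nu(\psi\ge\bar\psi+t)\le e^{-mt^2/2}\quad(t>0).\tag{3}$$

Put $\eta=e^{-2\ell}=\epsilon^2/(4\beta^2)$. The next lemma is a version of the profile bounds of [3, 18].

**Lemma 5.** *Let $P$ be $\Pi$-reversible, let $a,b\in(0,1]$, and put $\phi(v)=\min\{a\sqrt{\log(1/v)},b\}$. Suppose that $\Phi(S)\ge\Pi(S)\phi(\Pi(S))$ whenever $\eta\le\Pi(S)\le1/2$. Then every $\beta$-warm start has $\tau_2\le C(a^{-2}\Lambda+b^{-2}\ell)$.*

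### 5.1 Overlap of MAO

Assume (A₀) and $\|\tilde x\|\le\sqrt d$. The function $V=f-m\|x\|^2/2$ is convex and nonnegative. For $s\ge0$ define
$$V_s(x)=\min\{t:\mathbb P(V(x+s\xi)\le t)\ge7/8\},\qquad \nu_s(x)=Z^{-1}e^{-V_s(x)-m\|x\|^2/2}.$$
We also write $\nu_s$ for the measure with this density. The construction adapts the local conductance of [11] and the smoothed density of [10].

The function $V_s$ is convex. Indeed, $(x,t)\mapsto\mathbb P(V(x+s\xi)\le t)$ is log-concave by Prékopa–Leindler, and the epigraph of $V_s$ is one of its superlevel sets. Moreover, for $0\le s'\le s$,
$$V(x)\le V_{s'}(x)\le V_s(x)\le\sup_{\|y-x\|\le3s\sqrt d}V(y).\tag{4}$$
For the first inequality, a sublevel set of $V$ that misses $x$ lies in a half-space that misses $x$. For the second, a sublevel set containing $x$ and $x+s\xi$ contains $x+s'\xi$. The third follows from $\mathbb P(\|\xi\|>3\sqrt d)\le1/9$. In particular $\nu_s\uparrow\pi$ as $s\downarrow0$.

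For a measurable set $S$ and $s>0$, let $p(x)=\mathbb P(x+s\xi\in S)$. This function is $(1/s)$-Lipschitz, because $\nabla p=s^{-1}\mathbb E[\xi\mathbf 1_S(x+s\xi)]$. Define the boundary layer
$$E=\{x\in S:p(x)\le2/3\}\cup\{x\notin S:p(x)\ge1/3\}.$$

**Lemma 6.** *There is $c_0=c_0(m)>0$ such that the following holds whenever $R\ge1$, $h(R^2+d)\le c_0$ and $s=\sqrt{2h}$.*

*(i) For every $S$, $\ \nu_s(E\cap B_R)\le48\,\Phi_h(S)$.*

*(ii) If $v=\Pi(S)\le1/2$, $\nu_s(B_R)\ge3/4$ and $\nu_s(S\cap B_R)\ge v/4$, then*
$$\Phi_h(S)\ge cv\min\{1,\sqrt{h\log(1/v)}\}.$$

**Lemma 7.** *In the setting of Lemma 6, suppose also that $sG\le1$. Put $D=1+Rd^{-1/\alpha}$ and $t_R=\int_{\|x\|>R}(1+\|x\|)\,d\Pi$. There is $C_1=C_1(\alpha,m,K)\ge1$ such that*
$$\int\|\nabla f\|\,d\Pi\le C_1G,\qquad 1-\nu_s(\mathbb R^d)\le C_1sG,\tag{5}$$
*and, for every $S$,*
$$\nu_s(S)-\nu_{2s}(S)\le C_1\big[sG\,\Pi(S)+D\,\Phi_h(S)+t_R\big].\tag{6}$$

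We now fix $R$. By (B) and (3), $\Pi(\|x\|>t)\le e^{-mt^2/8}$ for $t\ge2\theta d^{1/\gamma}$. So $t_R\le Ce^{-mR^2/16}$ in this range. Since $\log J\le C(d^{2/\gamma}+\ell)$, there is a constant $M=M(\alpha,m,K,\theta)\ge1$ such that
$$R=M(d^{1/\gamma}+\sqrt\ell)\qquad\text{satisfies}\qquad C_1J\,t_R\le\eta/100.\tag{7}$$
In particular $\Pi(B_R^c)\le\eta/100$ and $R^2+d\le C(d+\ell)$.

**Lemma 8.** *Assume (A) and (B). If $h\le c/H$ and $s=\sqrt{2h}$, then*
$$\Pi\{x\in B_R:V_s(x)-V(x)>1/8\}\le\eta/50.$$

### 5.2 Proof of Theorem 1

In case (b) we use (B) with $\gamma=2$. In both cases, decreasing $c$ makes $h(G^2+\ell)$ as small as we wish. Since $G^2\ge d$, Lemmas 6 and 7 apply.

Let $\Pi(S)\ge\eta$. In case (a), Lemma 8 and $e^{-1/8}\ge7/8$ give
$$\nu_s(S\cap B_R)\ge\tfrac78\big(\Pi(S)-\tfrac3{100}\eta\big)\ge\tfrac34\Pi(S).$$
In case (b), the nonnegative measure $\Pi-\nu_s$ has mass at most $C_1sG\le\eta/100$ by (5). So again $\nu_s(S\cap B_R)\ge\frac34\Pi(S)$.

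Taking $S=\mathbb R^d$ gives $\nu_s(B_R)\ge3/4$. By Lemma 6(ii), Lemma 5 applies with $a=c\sqrt h$ and $b=c$. Hence $\tau_2\le C(\Lambda/h+\ell)\le C\Lambda/h$. ∎

### 5.3 Proof of Theorem 2

Let $h_j=4^{-j}h$ and $s_j=\sqrt{2h_j}=2^{-j}s_0$. For small $c$, Lemmas 6 and 7 apply to every $h_j$, and $C_1s_0G\le1/16$.

On $B_{R+4}$ we have $0\le V\le CR^\alpha$. By convexity, $V$ is $CR^\alpha$-Lipschitz on $B_{R+3}$. Since $2^{-J}R^\alpha\le C$, (4) gives $V_{s_J}-V\le Cs_0\sqrt d\le1/8$ on $B_R$, again for small $c$. Thus, for $v=\Pi(S)\ge\eta$,
$$\nu_{s_J}(S)\ge\tfrac78(v-\eta/100).$$
Summing (6) over $j=1,\dots,J$ and using (7),
$$\nu_{s_J}(S)-\nu_{s_0}(S)\le\frac v{16}+C_1D\sum_{j=1}^J\Phi_{h_j}(S)+\frac\eta{100}.$$
Together with $\Pi(B_R^c)\le\eta/100$, these bounds give
$$\nu_{s_0}(S\cap B_R)\ge\tfrac34v-C_1D\sum_{j=1}^J\Phi_{h_j}(S).\tag{8}$$

For $S=\mathbb R^d$ the flows vanish, so $\nu_{s_0}(B_R)\ge3/4$. Now let $\eta\le v\le1/2$. Either the sum in (8) is at least $v/(2C_1D)$, or $\nu_{s_0}(S\cap B_R)\ge v/4$ and Lemma 6(ii) applies to $P_h$. In both cases the flow of $\bar P_{h,J}$ satisfies
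$$\Phi(S)\ge cv\min\Big\{\sqrt{h\log(1/v)},\ \frac1{DJ}\Big\}.$$
Apply Lemma 5 and use $D^2\le Cd^{-2/\alpha}(d^{2/\gamma}+\ell)$. ∎

### 5.4 Proof of Lemma 6

(i) Fix $x\in E\cap B_R$. Let $S'$ be whichever of $S,S^c$ does not contain $x$. Put $y=x+s\xi$ and $\bar x=x-\tilde x$. By the definition of $E$, $\mathbb P(y\in S')\ge1/3$.

The event $V(y)\le V_s(x)$ fails with probability at most $1/8$. Each of the events
$$\|\xi\|\le5\sqrt d,\qquad|\langle\xi,x\rangle|\le5\|x\|,\qquad|\langle\xi,\bar x\rangle|\le5\|\bar x\|$$
fails with probability at most $1/25$. So, with probability at least $1/12$, all four events hold and $y\in S'$.

Let $\varphi_s$ be the density of $s\xi$. On these events,
$$\log\frac{q_h(x,y)}{\varphi_s(y-x)}=-\frac s2\langle\xi,\bar x\rangle-\frac h4\|\bar x\|^2,\qquad \log\frac{q_h(y,x)}{\varphi_s(y-x)}\ge\frac s2\langle\xi,\bar x\rangle-\frac h4\|\bar x+s\xi\|^2,$$
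$$\log\frac{\pi(y)}{\nu_s(x)}\ge-ms\langle\xi,x\rangle-\frac{ms^2}2\|\xi\|^2.$$
Since $\|\bar x\|\le R+\sqrt d$, each right side is at least $-\frac12\log2$ when $c_0$ is small. Also $\pi(x)\ge\nu_s(x)$. Therefore
$$\pi(x)P_h(x,S')=\int_{S'}\min\{\pi(x)q_h(x,y),\pi(y)q_h(y,x)\}\,dy\ge\frac{\nu_s(x)}{24}.$$
Integrate over $E\cap B_R$ and use $\Phi_h(S^c)=\Phi_h(S)$.

(ii) If $\nu_s(E\cap B_R)\ge v/8$, the claim follows from (i). Otherwise put $S_1=(S\cap B_R)\setminus E$ and $S_2=B_R\setminus(S\cup E)$. Since $\nu_s(B_R\setminus S)\ge1/4$, both sets have $\nu_s$-mass at least $v/8$.

We have $p>2/3$ on $S_1$ and $p<1/3$ on $S_2$, so their distance is at least $s/3$. Because $V_s$ is convex, (2) applies to the normalized restriction of $\nu_s$ to $B_R$. The function $t\sqrt{\log(1+1/t)}$ is increasing, so
$$\nu_s(E\cap B_R)\ge csv\sqrt{\log(1/v)}.$$
Now use (i). ∎

### 5.5 Proof of Lemma 7

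The main step is a Hardy-type inequality. Put $r=d^{1/\alpha}$. We claim that for every Lipschitz $g:\mathbb R^d\to[0,1]$ and $0<s\le1/G$,
$$\int g\,d(\nu_s-\nu_{2s})\le Cs\int\Big[Gg+\Big(1+\frac{\|x\|}r\Big)\|\nabla g\|\Big]d\nu_s.\tag{9}$$
An improved Poincaré inequality plays a related role for hit-and-run in [8].

**Step 1: the gradient.** Let $F=V_s+m\|x\|^2/2$, where $s=0$ is allowed. By (4), $m\|x\|^2/2\le F(x)\le C(1+\|x\|^\alpha)$. So $F\le Cd$ on $B_r$. The gradient of $F$ exists almost everywhere and, by convexity, grows at most polynomially.

Evaluate the tangent plane of $F$ at $x$ at the point $r\nabla F(x)/\|\nabla F(x)\|$. Since $F\ge0$, this gives
$$r\|\nabla F(x)\|\le Cd+\langle x,\nabla F(x)\rangle.$$
Integration by parts gives $\int g\langle x,\nabla F\rangle\,d\nu_s=\int(d\cdot g+\langle x,\nabla g\rangle)\,d\nu_s$. As $d/r=G$,
$$\int g\|\nabla F\|\,d\nu_s\le CG\int g\,d\nu_s+\int\frac{\|x\|}r\|\nabla g\|\,d\nu_s.\tag{10}$$
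Taking $s=0$ and $g=1$ proves the first part of (5). Bounds of that kind are known; see [17].

Also, $m\|x\|^2/2\le F(x)\le F(0)+\|x\|\|\nabla F(x)\|$ implies
$$\|x\|\le C(1+\|\nabla F(x)\|).\tag{11}$$

**Step 2: translations.** For any vector $w$,
$$g(x)\big(\nu_s(x)-\nu_s(x+w)\big)_+\le|(g\nu_s)(x)-(g\nu_s)(x+w)|+|g(x+w)-g(x)|\min\{\nu_s(x),\nu_s(x+w)\}.$$
By log-concavity, the minimum is at most $\nu_s(x+tw)$ for every $t\in[0,1]$. Write both differences as integrals along the segment and integrate in $x$. This yields
$$\int g(x)\big(\nu_s(x)-\nu_s(x+w)\big)_+dx\le\int\big(g|\langle w,\nabla F\rangle|+2|\langle w,\nabla g\rangle|\big)d\nu_s.\tag{12}$$

**Step 3: consecutive scales.** Fix $x$. By the definition of $V_{2s}$, with probability at least $1/8$,
$$V_s(x+2s\xi)\ge V(x+2s\xi)\ge V_{2s}(x).$$
On this event, with $t=2ms|\langle x,\xi\rangle|$,
$$\nu_{2s}(x)\ge e^{-t}\nu_s(x+2s\xi)\ge\min\{\nu_s(x),\nu_s(x+2s\xi)\}-t\,\nu_s(x).$$
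Markov's inequality therefore gives
$$\nu_s(x)-\nu_{2s}(x)\le8\,\mathbb E\big(\nu_s(x)-\nu_s(x+2s\xi)\big)_++16ms\|x\|\nu_s(x).$$
Multiply by $g$ and integrate. Use (12) with $w=2s\xi$, the bound $\mathbb E|\langle\xi,z\rangle|\le\|z\|$, and then (11) and (10). This proves (9).

**Step 4: choice of $g$.** Take $g=1$ and sum (9) over the scales $2^{-j}s$, $j\ge1$. This proves the second part of (5).

For (6), take $g=\min\{1,(3p-1)_+\}$. At each point outside $E$, this function equals $\mathbf 1_S$ and is locally constant. Hence $|g-\mathbf 1_S|\le\mathbf 1_E$, and $\|\nabla g\|\le(3/s)\mathbf 1_E$ almost everywhere. Since $sG\le1$, (9) gives
$$\nu_s(S)-\nu_{2s}(S)\le CsG\,\Pi(S)+C\int_E(1+\|x\|/r)\,d\nu_s.$$
By Lemma 6(i), the last integral is at most $48D\,\Phi_h(S)+t_R$. ∎

### 5.6 Tail bounds: proof of Lemma 8

Let $L=K(1+(6R)^{\alpha-2})$, which bounds the Hessian on $B_{6R}$. Then $G^2+L\ell\le CH$. For small $c$ we may assume $16Ls^2\le1$ and $5s\sqrt d\le1$.

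Write $\mathcal B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0$. For $x,y\in B_{2R}$,
$$\mathcal B(y,x)\ge\|\nabla f(y)-\nabla f(x)\|^2/(2L).\tag{13}$$
To see this, take a gradient step of size $1/L$ for $\mathcal B(\cdot,x)$ from $y$. The step stays in $B_{6R}$, and it lowers this nonnegative function by at least the right side.

**The linear term.** We use the Prékopa–Leindler approach to concentration [16]. Exponential concentration of $\|\nabla f\|$ was used for Metropolized samplers in [13].

For $x,y\in B_R$ with midpoint $z$, (13) gives
$$f(x)+f(y)-2f(z)=\mathcal B(x,z)+\mathcal B(y,z)\ge\|\nabla f(x)-\nabla f(y)\|^2/(4L).$$
For $t>0$ let
$$A_0=\{x\in B_R:\|\nabla f\|\le4C_1G\},\qquad A_1=\{x\in B_R:\|\nabla f\|\ge4C_1G+t\}.$$
Prékopa–Leindler gives $\Pi(A_0)\Pi(A_1)\le e^{-t^2/(4L)}$. By (5) and (7), $\Pi(A_0)\ge1/2$. Taking $t^2=4L\log(200/\eta)$, we obtain
$$\|\nabla f(x)\|^2\le C(G^2+L\ell)\tag{14}$$
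on $B_R$, outside a set of mass at most $\eta/100$.

**The remainder.** Let $\zeta$ have the law of $\xi$ conditioned on $\|\xi\|\le5\sqrt d$. Put
$$\bar f(x)=\mathbb Ef(x+s\zeta),\qquad U(x)=\mathbb E\,\mathcal B(x+s\zeta,x).$$
On $B_R$, (13) and Jensen's inequality give $\|\nabla\bar f-\nabla f\|^2\le2LU$. Also,
$$U(x)\le s\,\mathbb E\langle\zeta,\nabla f(x+s\zeta)-\nabla f(x)\rangle\le s^2\Delta\bar f(x).\tag{15}$$
The first inequality is convexity. For the second, apply the divergence theorem on $\{\|z\|\le5\sqrt d\}$ to the field $(\nabla f(x+sz)-\nabla f(x))\,e^{-\|z\|^2/2}$. Its outward flux is nonnegative because $\nabla f$ is monotone.

Consider the map $T(x)=x+\nabla\bar f(x)/L$. It is $C^1$, and it is injective because $\bar f$ is convex. On $B_R$ we have $\|\nabla\bar f\|\le2LR$ and $0\preceq\nabla^2\bar f\preceq LI$. In particular $T(B_R)\subset B_{3R}$.

Since $\log(1+t)\ge t/2$ on $[0,1]$, (15) gives, on $B_R$,
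$$\log\det\nabla T\ge\frac{\Delta\bar f}{2L}\ge\frac U{2Ls^2}.$$
Using $\|\nabla\bar f\|^2\le2\|\nabla f\|^2+4LU$, we also have
$$f\circ T-f\le\frac{\langle\nabla f,\nabla\bar f\rangle}L+\frac{\|\nabla\bar f\|^2}{2L}\le\frac{3\|\nabla f\|^2}L+4U.$$
As $4U\le U/(4Ls^2)$, a change of variables yields
$$1\ge\Pi(T(B_R))\ge\int_{B_R}\exp\Big(\frac U{4Ls^2}-\frac{3\|\nabla f\|^2}L\Big)d\Pi.$$
By Markov's inequality, outside a further set of mass at most $\eta/100$,
$$U(x)\le4s^2\big(3\|\nabla f(x)\|^2+L\log(100/\eta)\big).\tag{16}$$

**The quantile.** We have
$$V(x+s\xi)-V(x)\le s\langle\nabla V(x),\xi\rangle+\mathcal B(x+s\xi,x),$$
and $\|\nabla V\|\le\|\nabla f\|+m\|x\|\le2\|\nabla f\|$. Each of the events
$$\{\|\xi\|>5\sqrt d\},\qquad\{\langle\nabla V,\xi\rangle>5\|\nabla V\|\},\qquad\{\|\xi\|\le5\sqrt d,\ \mathcal B(x+s\xi,x)>25U\}$$
has probability at most $1/25$. Since $3/25<1/8$,
$$V_s-V\le10s\|\nabla f\|+25U.$$
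Where (14) and (16) hold, this is at most $C(\sqrt{hH}+hH)\le1/8$. ∎

### 5.7 Proof of Lemma 5

Let $0\le g\le\beta$, with $\Pi(g>0)\le v\le1/2$ and $\|g\|_\Pi^2\ge\epsilon^2/2=2\eta\beta^2$. Every set of mass at most $v$ satisfies $\Phi(S)\ge\phi(v)(\Pi(S)-\eta)$. By Cauchy–Schwarz and the co-area formula,
$$\sqrt{2\mathcal D(g)}\,\|g\|_\Pi\ge\int_0^{\beta^2}\Phi(\{g^2>t\})\,dt\ge\phi(v)\big(\|g\|_\Pi^2-\eta\beta^2\big).$$
Hence $\mathcal D(g)\ge\phi(v)^2\|g\|_\Pi^2/8$.

Let $u_n=d\mu_n/d\Pi$, which lies in $[0,\beta]$, and suppose $w_n=\operatorname{Var}_\Pi u_n\ge\epsilon^2$. We choose $g$ with $\|g\|_\Pi^2\ge w_n/2$ as follows.

- If $w_n\ge8$, take $g=(u_n-w_n/4)_+$ and $v=4/w_n$. The norm bound follows from $g^2\ge u_n^2-u_nw_n/2$.
- Otherwise, subtract a median from $u_n$ and take whichever of the positive and negative parts has the larger norm. Here $v=1/2$.

In both cases $\mathcal D(u_n)\ge\mathcal D(g)$. The lazy kernel is positive semidefinite, so $w_n-w_{n+1}\ge\mathcal D(u_n)/2$. Therefore
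$$w_{n+1}\le w_n\exp\big(-\phi(\min\{4/w_n,1/2\})^2/32\big).$$

While $w_n\ge8$, the quantity $y_n=\log(w_n/4)$ lies in $[\log2,\log\beta]$. At each step it either falls by at least $b^2/32$ or is multiplied by at most $1-a^2/32$. This phase lasts at most $C(a^{-2}\Lambda+b^{-2}\ell)$ steps. A further $C(a^{-2}+b^{-2})\log(2/\epsilon)$ steps bring $w_n$ below $\epsilon^2$, and $\log(2/\epsilon)\le\min\{\Lambda,\ell\}$. ∎

### 5.8 Proof of Theorem 3

We use test functions and rare starting sets, as in the lower bounds for MALA in [14, 15]. Suppose that $d\mu_0/d\Pi=1+g$ and $\mathcal D(g)\le\lambda\|g\|_\Pi^2$, with $\lambda\le1$. Jensen's inequality for the spectral measure of the lazy kernel gives
$$\|d\mu_n/d\Pi-1\|_\Pi\ge(1-\lambda/2)^n\|g\|_\Pi\ge e^{-\lambda n}\|g\|_\Pi.$$
Hence
$$\tau_2\ge\lambda^{-1}\log(\|g\|_\Pi/\epsilon).\tag{17}$$

**The target.** Let $k$ be an integer with $64\le k\le d/8$, to be chosen in part (b). Put
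$$n=\lceil d^{2/\gamma}/8\rceil,\qquad\rho=\sqrt n+\sqrt k/4,\qquad L_*=(\rho/2)^{\alpha-2},\qquad\delta=L_*^{-1/2}.$$
For large $d$ we have $5\le\rho\le\sqrt d/2$, so $\delta\le1$. Split $x=(x_1,y,w)$ and $w=(u,z)$, with $x_1\in\mathbb R$, $u\in\mathbb R^k$ and $z\in\mathbb R^n$. The block $y$ has dimension at least $2d/3+1$.

Define
$$\mathcal K=\{w:\|u\|+\|z\|\le\rho\},\qquad\Psi_0(w)=\tfrac12L_*\operatorname{dist}(w,\mathcal K)^2.$$
The function $\Psi_0$ is convex, with $L_*$-Lipschitz gradient. Let $\Psi$ be its convolution with a smooth radial probability density supported in the ball of radius $\delta$. Then $\Psi$ is smooth, convex, and even in each of $u$ and $z$. It satisfies $\Psi_0\le\Psi\le\Psi_0+1/2$.

Since $\mathcal K$ contains the ball of radius $\rho/\sqrt2$, $\Psi$ vanishes for $\|w\|\le\rho/2$. Hence $\|\nabla^2\Psi(w)\|\le\|w\|^{\alpha-2}$. Set
$$f(x)=\tfrac12\|x\|^2+\|y\|^\alpha+W(w),\qquad W(w)=\|u\|^\alpha+\Psi(w).$$
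Then (A) holds with $m=1$ and $K=\alpha^2$. The blocks $x_1,y,w$ are independent under $\Pi$.

Convexity and evenness give $\langle u,\nabla_u\Psi\rangle\ge0$ and $\langle z,\nabla_z\Psi\rangle\ge0$. Integration by parts in each block then yields
$$\mathbb E\|y\|^\alpha\le d,\qquad\mathbb E\|u\|^\alpha\le d,\qquad\mathbb E\|z\|^2\le n.\tag{18}$$
Thus $\mathbb E\|x\|\le4d^{1/\gamma}$, and (B) holds with $\theta=8$.

**Proof of (a).** Take $g=\sin x_1$. The start $(1+g)\Pi$ is 2-warm, and $\|g\|_\Pi^2=(1-e^{-2})/2>0.4$.

Let $x\sim\Pi$, and let $x'=(1-h)x+s\xi$ be the proposal, where $s=\sqrt{2h}$. The measure of accepted moves is symmetric and is dominated by the law of $(x,x')$. By independence of the blocks,
$$\mathcal D_h(g)\le\mathbb E(g(x')-g(x))^2\;\mathbb P(\|y'\|\le\|y\|)\le4\min\{h,1\}\,\mathbb P(\|y'\|\le\|y\|).$$

Split the noise in the block $y$ into its component $\xi_0$ along $y$ and its orthogonal part $\xi_\perp$. Then
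$$\|y'\|^2=((1-h)\|y\|+s\xi_0)^2+2h\|\xi_\perp\|^2.$$
By (3) and (18), outside an event of probability at most $Ce^{-cd^{2/\alpha}}$, we have $\|y\|\le2d^{1/\alpha}$ and $\|\xi_\perp\|^2\ge d/2$. Assume these two bounds, and recall that $\alpha>2$ and $d$ is large.

If $h\ge1$, then $\|y'\|^2\ge d>\|y\|^2$. If $h<1$, then
$$\|y'\|^2-\|y\|^2\ge hd/2-4sd^{1/\alpha}|\xi_0|,$$
which is positive unless $|\xi_0|\ge sG/16$. Hence, for every $h>0$,
$$\mathcal D_h(g)\le8he^{-hG^2/256}+Ce^{-cd^{2/\alpha}}\le C/G^2.$$
The same bound holds for any mixture, and (17) proves (a).

**Proof of (b).** Consider the following neighbourhood of an edge of $\mathcal K$:
$$S_*=\{x:\|u\|\le\delta,\ \rho\le\|z\|\le\rho+\delta\}.$$
On $S_*$ we have $W\le3$ and $\|w\|^2\le d$. By (3) and (18), $\Pi(S_*)\le e^{-k/32}\le1/2$.

*Mass of $S_*$.* Since $W\ge0$ everywhere, $\Pi(S_*)$ is at least $e^{-3}$ times the standard Gaussian measure of $S_*$. An inscribed cube shows that $\{\|u\|\le\delta\}$ has Gaussian measure at least $(c\delta/\sqrt k)^k$.

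Under the Gaussian, the density of $\|z\|$ is at least $c$ at $\sqrt n$, by Stirling's formula. Its logarithm has slope at least $-1$ there, and second derivative at least $-2$ to the right. So the density is at least $ce^{-2k}$ on $[\rho,\rho+\delta]$.

As $\delta\ge d^{-\alpha/4}$, it follows that $\Pi(S_*)\ge d^{-C_2k}$ for some $C_2=C_2(\alpha)\ge8$. Choose
$$k=\Big\lfloor\frac{\log\beta}{C_2\log d}\Big\rfloor.$$
Then $\Pi(\cdot\mid S_*)$ is $\beta$-warm. The hypotheses on $\beta$ give $128\alpha\log d\le k\le d/8$, and
$$L_*k\ge c\,\ell\,(d^{2/\gamma}+\ell)^{\alpha/2-1}/(\log d)^{\alpha/2}.$$
In view of (a), it remains to find a start with $\tau_2\ge cL_*k/\log d$. Also by (a), we may assume $L_*k\ge G^2\ge16d$. Put $h_*=64\alpha\log d/(L_*k)$.

*Small steps.* If $h\le h_*$, then $\mathcal D_h(\sin x_1)\le4h_*$ by the first estimate in (a). The claim follows from (17).

*Large steps.* Let $h>h_*$ and fix $x\in S_*$. The proposal satisfies $(\mathbb E\|u'\|^2)^{1/2}\ge s\sqrt k$. By the triangle inequality in $\mathbb R^2$, it also satisfies
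$$(\mathbb E\|z'\|^2)^{1/2}\ge\sqrt{(1-h)^2\rho^2+s^2n}\ge\rho\sqrt{1+h^2}-s(\rho-\sqrt n)\ge\rho-s\sqrt k/4.$$

Both $\|u'\|$ and $\|z'\|$ are $s$-Lipschitz functions of $\xi$. By (3), each falls more than $s+s\sqrt k/8$ below its root mean square with probability at most $e^{-k/128}$. Since $k\ge64$, this margin is at most $s\sqrt k/4$. So, with probability at least $1-2e^{-k/128}$,
$$\|u'\|+\|z'\|\ge\rho+s\sqrt k/4.$$
The function $\|u\|+\|z\|$ is $\sqrt2$-Lipschitz, so on this event $W(w')\ge\Psi_0(w')\ge L_*hk/32$.

The ratio (1) factors as $a_1a_2$, where $a_1$ comes from the block $w$. On the same event,
$$\log a_1=W(w)-W(w')+\tfrac h4(\|w\|^2-\|w'\|^2)\le3-\frac{L_*hk}{32}+\frac{hd}4\le3-\frac{L_*hk}{64}.$$
Under $\Pi(\cdot\mid S_*)$, the other blocks are stationary. They and their proposals are independent of $(w,w')$, and $\mathbb Ea_2=1$. Jensen's inequality gives $\mathbb E\min\{1,a_1a_2\}\le\mathbb E\min\{1,a_1\}$. Hence
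$$\frac{\Phi_h(S_*)}{\Pi(S_*)}\le2e^{-k/128}+e^{3-L_*hk/64}\le23\,d^{-\alpha}.$$

The function $g=\mathbf 1_{S_*}/\Pi(S_*)-1$ therefore has $\|g\|_\Pi\ge1$ and $\mathcal D_h(g)\le46\,d^{-\alpha}\|g\|_\Pi^2$. By (17), $\tau_2\ge cd^\alpha\ge cL_*k$. ∎

## 6 Discussion

Two effects govern the mixing time of MAO on thin-tailed targets. The typical gradient can have size $d^{1-1/\alpha}$, and this costs $d^{2-2/\alpha}$ steps for any distribution of step sizes. Rare regions of high curvature can also trap a chain with a fixed step, which accounts for the second term of $H$. Occasional small steps remove the second effect.

Our lower bounds concern MAO from worst-case warm starts. They do not apply to other samplers, and they leave open whether fixed-step MAO beats $d^{\alpha/2}$ from a particular feasible start. When $(\alpha-2)/\gamma>2-2/\alpha$, the sharp fixed-step rate also remains open between bounded $\beta$ and $\log\beta\asymp\log^2d$.

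## References

1. E. M. Khribch, G. Deligiannidis, D. Paulin. On mixing times of Metropolized algorithm with optimization step (MAO): a new framework. arXiv:2112.00565, 2021.
2. R. Dwivedi, Y. Chen, M. J. Wainwright, B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR* 20, 2019.
3. Y. Chen, R. Dwivedi, M. J. Wainwright, B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. *JMLR* 21, 2020.
4. C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.
5. S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.
6. Y. Kook, S. S. Vempala. A unified complexity bound for logconcave sampling. arXiv:2606.12694, 2026.
7. Y. Kook, S. S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.
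8. Y. Kook, S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.
9. L. Lovász, S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.* 35, 2006.
10. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
11. R. Kannan, L. Lovász, M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* 11, 1997.
12. Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.
13. Y. T. Lee, R. Shen, K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. *COLT*, 2020.
14. Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
15. K. Wu, S. Schmidler, Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23, 2022.
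16. S. G. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.
17. A. Eskenazis, A. Giannopoulos, N. Tziotziou. Functional perimeter and the dimensional Brunn–Minkowski inequality for log-concave measures. arXiv:2605.02747, 2026.
18. S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11, 2006.
19. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
20. G. O. Roberts, R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2, 1996.
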